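# An accelerated proximal algorithm with non-monotone stepsizes whose complexity on Gaussian data depends only logarithmically on the operator norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Letting the stepsize increase makes accelerated proximal methods faster in practice, but the standard a priori bounds contain the same Lipschitz constant as the bound for a constant stepsize. We prove that the gain can be unbounded when the data are Gaussian. Let $F(x)=h(Ax)+g(x)$, where $h$ is convex with 1-Lipschitz gradient, $g\ge0$ is a fixed closed convex function with $g(0)=0$, and $A\in R^{n\times m}$ has independent $N(0,\Sigma/n)$ rows with $0\prec\Sigma\preceq I$. With probability at least $1-e^{-n}$, an accelerated dual averaging algorithm with non-monotone stepsizes reaches the value $F(u)+\varepsilon$, for any $u$, in $O(1+(\|u\|+\|Au\|)/\sqrt\varepsilon)$ iterations up to one logarithmic factor. The classical bound is $O(\|A\|\|u\|/\sqrt\varepsilon)$. No sparsity, restricted strong convexity or minimal sample size is required. For $l_1$-regularized least squares with $\Sigma=I$ and $m\ge n$, we also show that FISTA with non-monotone backtracking converges as if the Lipschitz constant were $O(\log^2m)$, apart from a delay that depends on the ratio of signal to threshold. On a one-sparse recovery problem it needs $O(\log^4m)$ iterations, while every FISTA-type scheme whose stepsizes pass the descent test and have bounded total growth needs $\Omega(\sqrt{m/n})$.

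**Keywords** FISTA · Non-monotone stepsize strategy · Dual averaging · Gaussian data · Iteration complexity · Convex optimization

**Mathematics Subject Classification** 90C25 · 90C06 · 65K10 · 60B20

## 1 Introduction

The subject of this paper is the composite problem

(P) $\quad\min_{x\in R^m}F(x)=f(x)+g(x),\qquad f(x)=h(Ax),$

under three standing assumptions:

(A) $g:R^m\to[0,+\infty]$ is convex and lower semi-continuous, $g(0)=0$, and $g$ does not depend on $A$.

(B) $h:R^n\to R$ is convex and $\nabla h$ is 1-Lipschitz. The function $h$ may depend on $A$ in any way.

(C) $A=n^{-1/2}G\Sigma^{1/2}$, where $G\in R^{n\times m}$ has independent standard normal entries and $0\prec\Sigma\preceq I$.

Assumption (A) admits every seminorm and the indicator function of every closed convex set containing the origin. Assumptions (B) and (C) cover least squares and logistic regression with $n$ Gaussian samples and arbitrary responses. The upper bounds in (B) and (C) are normalizations. Although $\mathbb EA^\top A\preceq I$, the Lipschitz constant of $\nabla f$ can equal $\|A\|^2$, which is about $(1+\sqrt{m/n})^2$ when $\Sigma=I$. We put $L=\max\{1,\|A\|^2\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

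The fast iterative shrinkage-thresholding algorithm (FISTA) of Beck and Teboulle [3] has the form

$$y_k=x_{k-1}+\gamma_k(x_{k-1}-x_{k-2}),\qquad x_k=\mathrm{prox}_{\lambda_kg}\big(y_k-\lambda_k\nabla f(y_k)\big).\tag{1}$$

Started at the origin, it finds an $\varepsilon$-solution in $O(\|A\|\|x^*\|/\sqrt\varepsilon)$ iterations, where $x^*$ is a minimizer. Its stepsizes $\lambda_k$ never increase. Nesterov [15] and Scheinberg, Goldfarb and Bai [19] gave backtracking rules without this restriction. Liu, Wang and Liu [10] monitor the condition

$$\langle\nabla f(x_k)-\nabla f(y_k),x_k-y_k\rangle\le\frac{\mu_0}{\lambda_k}\|x_k-y_k\|^2\tag{2}$$

and enlarge the stepsize by a factor $1+E_k$ whenever it holds, where $\sum E_k<\infty$. In their experiments on $800\times8000$ Gaussian matrices, monotone backtracking takes about 1.6 to 3.6 times as many iterations as the non-monotone versions of FISTA.

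The available theory does not predict such a gain. The estimates in [19], those for line-search-free methods [9, 11], and the trajectory-restricted estimates in [6] involve the curvature met during the run. Without information on the run, this curvature has to be bounded by a Lipschitz constant on a ball, and for least squares that constant is again $\|A\|^2$.

Rates that avoid $\|A\|$ are known in a statistically favorable regime. Agarwal, Negahban and Wainwright [1] proved linear convergence down to the statistical error under restricted strong convexity and smoothness. Xiao and Zhang [21] analyzed a homotopy method under sparsity and restricted eigenvalue conditions. For constrained least squares with Gaussian data, Oymak, Recht and Soltanolkotabi [17] obtained a dimension-free linear rate, down to the noise level, when $n$ exceeds four times the threshold for exact recovery. Closer to the threshold their iteration count grows linearly in $m/n$, and below it their results do not apply. The analysis of approximate message passing in [2] is asymptotic with $m/n$ fixed. Non-Euclidean methods [20] reduce the dependence on $m$ for particular regularizers, with $\|x^*\|$ replaced by another norm such as $\|x^*\|_1$.

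We show that on Gaussian data, non-monotone stepsizes remove the factor $\|A\|$ without any such structure. Our main result, Theorem 3.2, holds under (A)–(C) alone. With probability at least $1-e^{-n}$, Algorithm 1 below finds an $\varepsilon$-solution within

$$C\Big(1+\frac{\|x^*\|+\|Ax^*\|}{\sqrt\varepsilon}\Big)\log\Big(2+\|A\|+\frac{\|x^*\|+\|\nabla h(0)\|}{\sqrt\varepsilon}\Big)$$

iterations. This is a sublinear rate, so it is weaker than those of [1, 17, 21] where they apply. However, it holds for every sample size, accuracy, loss and regularizer. The main tool is Theorem 3.1, which bounds the curvature of a smoothed conjugate of $g$ along a Gaussian subspace by its value.

For $l_1$-regularized least squares with $\Sigma=I$ and $m\ge n$, we also treat FISTA itself. Theorem 4.1 bounds the number of steps shorter than $c/\log^2m$ under the backtracking of [19] with the test (2). Theorem 4.2 gives an instance on which this method needs $O(\log^4m)$ iterations, while constant stepsizes and monotone backtracking need $\Omega(\sqrt{m/n})$.

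Section 2 presents the algorithm and its deterministic properties. Section 3 proves the curvature estimate and the main result. Section 4 deals with FISTA, and Section 5 concludes.

## 2 Dual averaging with a non-monotone stepsize strategy

For $T>0$ and $w\ge0$, define

$$\omega_{T,w}(x)=\tfrac12\|x\|^2+Tg(x)+\tfrac w2g(x)^2,\qquad\varphi_{T,w}(\xi)=\max_x\{\langle\xi,x\rangle-\omega_{T,w}(x)\},$$

with $\omega_{T,w}=+\infty$ outside $\operatorname{dom}g$. Let $Z_{T,w}(\xi)$ be the maximizer. Then $\varphi_{T,w}\ge0=\varphi_{T,w}(0)$, and $Z_{T,w}=\nabla\varphi_{T,w}$ is nonexpansive with $Z_{T,w}(0)=0$.

If $g$ is an indicator function, $Z_{T,w}$ is the usual projection. In general $Z_{T,w}(\xi)=\mathrm{prox}_{sg}(\xi)$, where $s$ solves the monotone scalar equation $s=T+wg(\mathrm{prox}_{sg}(\xi))$. This costs one sort for the $l_1$ norm and one singular value decomposition for the nuclear norm.

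We abbreviate $\omega_k=\omega_{T_k,w_k}$ and $\varphi_k=\varphi_{T_k,w_k}$, with $\omega_0=\frac12\|\cdot\|^2$.

---

**Algorithm 1** Accelerated dual averaging with non-monotone stepsize

**Step 0.** Given $\varepsilon>0$, set $x_0=z_0=0\in R^m$, $p_0=0\in R^n$, $T_0=w_0=0$ and $\lambda_0=\frac12$.

**Step k.** For $\lambda_k=2\lambda_{k-1},\lambda_{k-1},\lambda_{k-1}/2,\dots$, let $a_k>0$ solve $a_k^2=\lambda_k(T_{k-1}+a_k)$ and compute

$$T_k=T_{k-1}+a_k,\qquad y_k=\frac{T_{k-1}x_{k-1}+a_kz_{k-1}}{T_k},\qquad p_k=p_{k-1}-a_k\nabla h(Ay_k),$$

$$w_k=\max\{w_{k-1},T_k^2/\|p_k\|^2\}\qquad(w_k=w_{k-1}\text{ if }p_k=0),$$

$$z_k=Z_{T_k,w_k}(A^\top p_k),\qquad x_k=\frac{T_{k-1}x_{k-1}+a_kz_k}{T_k},$$

$$B_k=\omega_{k-1}(z_k)-\omega_{k-1}(z_{k-1})-\langle p_{k-1},A(z_k-z_{k-1})\rangle.$$

Accept the first trial for which

$$T_k\langle\nabla f(x_k)-\nabla f(y_k),x_k-y_k\rangle\le B_k+\tfrac12a_k\varepsilon.\tag{3}$$

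---

With $w_k\equiv0$, these are the updates of the dual averaging method of Tseng [20] and the similar triangles method of Gasnikov and Nesterov [8]. The tolerance in (3) comes from Nesterov's universal method [16]. We add the term $\frac w2g^2$, which controls radial curvature (Lemma 3.1) and has no effect when $g$ is an indicator function. A trial needs one product with $A$, one with $A^\top$, two gradients of $h$, and one evaluation each of $Z$ and $g$.

**Lemma 2.1** *The left side of (3) is at most $\lambda_k\|A(z_k-z_{k-1})\|^2$, and every trial with $\lambda_k\le1/(2L)$ is accepted. Accepted stepsizes satisfy $\lambda_k\ge1/(4L)$, and the first $k$ steps use at most $2k+\log_2(2L)$ trials.*

**Proof** The first claim follows from (B), $x_k-y_k=(a_k/T_k)(z_k-z_{k-1})$ and $a_k^2=\lambda_kT_k$. Strong convexity gives $B_k\ge\frac12\|z_k-z_{k-1}\|^2$, which proves the second. An accepted stepsize is either $2\lambda_{k-1}$ or half of a rejected one, so $\lambda_k\ge1/(4L)$ by induction. Step $i$ uses $2+\log_2(\lambda_{i-1}/\lambda_i)$ trials, and the logarithms telescope. □

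The same identities show that (2) with $\mu_0=\frac12$ implies (3).

**Lemma 2.2** *Let $u\in\operatorname{dom}g$ and $e_k=F(x_k)-F(u)-\varepsilon/2$. For every $k\ge1$,*

$$T_ke_k+\tfrac12\|z_k-u\|^2\le\tfrac12\|u\|^2+\tfrac{w_k}2g(u)^2,\tag{4}$$

$$T_k\big(e_k+g(u)\big)+\varphi_k(A^\top p_k)\le\langle p_k,Au\rangle.\tag{5}$$

**Proof** Let $f_i(x)=f(y_i)+\langle\nabla f(y_i),x-y_i\rangle\le f(x)$ and $\psi_k=\omega_k+\sum_{i\le k}a_if_i$. For some number $b_k$ we have $\psi_k(x)=\omega_k(x)-\langle p_k,Ax\rangle+b_k$, so $z_k$ minimizes $\psi_k$. We claim that

$$\psi_k(z_k)\ge T_k\big(F(x_k)-\varepsilon/2\big).\tag{6}$$

Both sides vanish for $k=0$. If (6) holds for $k-1$, then $w_k\ge w_{k-1}$ and convexity give

$$\begin{aligned}\psi_k(z_k)&\ge\psi_{k-1}(z_{k-1})+B_k+a_k(f_k+g)(z_k)\\&\ge T_k(f_k+g)(x_k)+B_k-T_{k-1}\varepsilon/2.\end{aligned}$$

Convexity also gives $f_k(x_k)\ge f(x_k)-\langle\nabla f(x_k)-\nabla f(y_k),x_k-y_k\rangle$. Together with (3), this proves (6).

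Inequality (4) follows from (6) and

$$\psi_k(z_k)+\tfrac12\|z_k-u\|^2\le\psi_k(u)\le T_kF(u)+\tfrac12\|u\|^2+\tfrac{w_k}2g(u)^2.$$

Inequality (5) follows from (6), $\psi_k(z_k)=b_k-\varphi_k(A^\top p_k)$ and $b_k-\langle p_k,Au\rangle\le T_kf(u)$. □

## 3 The complexity of Algorithm 1 for Gaussian data

By (5), the ratio $\varphi_k(A^\top p_k)/\|p_k\|^2$ is $O(1/T_k)$ as long as the target accuracy has not been reached. We show that this ratio controls the curvature that matters in (3). The stepsize can then grow in proportion to $T_k$, so $T_k$ grows geometrically until the stepsize is almost of order one.

### 3.1 Curvature along a Gaussian subspace

**Notation 3.1** For $T,w>0$, let $V(\xi)=\varphi_{T,w}(\xi)+T^2/(2w)$ and $Z=\nabla V$. By Rademacher's theorem, the Jacobian $J(\xi)$ of $Z$ exists almost everywhere. Where it exists, it is symmetric and $0\preceq J(\xi)\preceq I$. For $p,q\in R^n$, put

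$$\Psi(p)=V(A^\top p),\qquad\Theta(p)=\frac{\Psi(p)}{\|p\|^2}\quad(p\ne0),$$

$$\Delta(p,q)=\Psi(p+q)+\Psi(p-q)-2\Psi(p).$$

The dependence of these functions on $(T,w)$ is suppressed.

**Lemma 3.1** *For every $\xi\in R^m$ and $s\ge0$,*

$$\|Z(\xi)\|^2\le2V(\xi),\qquad\langle\xi,Z(\xi)\rangle\le3V(\xi),\qquad V(s\xi)\le2\max\{1,s^2\}V(\xi).$$

*Moreover, $\langle\xi,J(\xi)\xi\rangle\le4V(\xi)$ wherever $J(\xi)$ exists.*

**Proof** Put $z=Z(\xi)$, $\varphi=\varphi_{T,w}(\xi)$, $\tau=T/\sqrt w$ and $r=\sqrt w\,g(z)$. Then $V(\xi)=\varphi+\tau^2/2$. The point $P=(z,r)$ is the projection of $\zeta=(\xi,-\tau)$ onto the epigraph $\mathcal K$ of $\sqrt w\,g$, and $\varphi=\langle\zeta,P\rangle-\frac12\|P\|^2$.

Since $0\in\mathcal K$, we have $\langle\zeta-P,P\rangle\ge0$. Hence $\|P\|^2\le2\varphi$ and $\langle\zeta,P\rangle\le2\varphi$. This gives the first inequality, and also

$$\langle\xi,z\rangle=\langle\zeta,P\rangle+\tau r\le2\varphi+\tfrac12r^2+\tfrac12\tau^2\le3V(\xi).$$

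Let $s>1$ and $d=(z,r+\tau)$. Then $\|d\|^2\le2\|P\|^2+2\tau^2\le4V(\xi)$, and

$$(\xi,0)=(\zeta-P)+d,\qquad(s\xi,-\tau)=P+s(\zeta-P)+(s-1)d.$$

Let $P_s$ be the projection of $(s\xi,-\tau)$ onto $\mathcal K$. The point $P+s(\zeta-P)$ projects to $P$, so $\|P_s-P\|\le(s-1)\|d\|$. Since $\langle P_s-P,\zeta-P\rangle\le0$, we obtain

$$\langle Z(s\xi)-z,\xi\rangle\le\langle P_s-P,d\rangle\le4(s-1)V(\xi).$$

Dividing by $s-1$ and letting $s\downarrow1$ proves the bound on $J$. The same inequality gives $\frac d{ds}V(s\xi)\le(4s-1)V(\xi)$, so $V(s\xi)\le(2s^2-s)V(\xi)$ for $s\ge1$. For $s\le1$ we have $V(s\xi)\le V(\xi)$, because $V$ is convex and minimal at $0$. □

Lemma 3.1 bounds the curvature in the radial direction. The next lemma treats an arbitrary direction. It uses the Gaussian change of variables formula, which is the finite-dimensional case of Ramer's formula [18]. McCoy and Tropp [12] used a related identity for projections onto cones.

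**Lemma 3.2** *Fix $T,w>0$, $p\ne0$ and a unit vector $v\in R^n$. The random variable*

$$X(p,v)=\langle A^\top v,J(A^\top p)A^\top v\rangle-20\,\Theta(p)$$

*is defined almost surely, and $\mathbb E\exp\big(nX(p,v)/4\big)\le1$.*

**Proof** Let $\nu=\|p\|/\sqrt n$ and $\chi=G^\top p/\|p\|$. Then $\chi$ is standard normal in $R^m$, and $\xi=A^\top p=\nu\Sigma^{1/2}\chi$ has a density. Hence $J(\xi)$ exists almost surely. Note that $V(\xi)/\nu^2=n\Theta(p)$.

Write $G^\top v=\alpha\chi+\beta\chi'$, where $\alpha^2+\beta^2=1$ and $\chi'$ is standard normal and independent of $\chi$. Let $H=\Sigma^{1/2}J(\xi)\Sigma^{1/2}$, so that $0\preceq H\preceq I$. The Cauchy–Schwarz inequality and Lemma 3.1 give

$$n\langle A^\top v,J(\xi)A^\top v\rangle\le\langle\chi,H\chi\rangle+\langle\chi',H\chi'\rangle\le4n\Theta(p)+\langle\chi',H\chi'\rangle.$$

Integrating over $\chi'$ and using $(1-t/2)^{-1/2}\le1+t$ on $[0,1]$, we get

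$$\mathbb E\big[e^{nX/4}\mid\chi\big]\le\det(I-H/2)^{-1/2}e^{-4n\Theta(p)}\le\det(I+H)\,e^{-4n\Theta(p)}.\tag{7}$$

Now let $U(\chi)=\nu^{-1}\Sigma^{1/2}Z(\nu\Sigma^{1/2}\chi)$. This map is the Lipschitz gradient of a convex function, and its Jacobian is $H$. Thus $\chi\mapsto\chi+U(\chi)$ is a bi-Lipschitz bijection of $R^m$. Substituting it into the integral of the standard normal density yields

$$\mathbb E\Big[\det(I+H)\exp\big(-\langle\chi,U\rangle-\tfrac12\|U\|^2\big)\Big]=1.\tag{8}$$

By Lemma 3.1,

$$\langle\chi,U\rangle+\tfrac12\|U\|^2\le\nu^{-2}\big(\langle\xi,Z(\xi)\rangle+\tfrac12\|Z(\xi)\|^2\big)\le4n\Theta(p).$$

The claim follows from (7) and (8). □

**Lemma 3.3** *Fix $T,w,\ell>0$ and $p,q\in R^n$ with $p\ne0$. With probability at least $1-2e^{-n\ell/8}$,*

$$\Delta(p,q)\le400\big(\Theta(p)+\ell\big)\|q\|^2.\tag{9}$$

**Proof** We may assume $q\ne0$, and distinguish two cases.

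(1) Suppose $\|q\|\le\|p\|/6$. Let $\mu$ be the probability measure $(1-|s|)\,ds$ on $[-1,1]$, and let $\phi(s)=\Psi(p+sq)$. Since $\phi'$ is Lipschitz, $\Delta:=\Delta(p,q)=\int\phi''\,d\mu$. By Fubini's theorem, almost surely $J(A^\top(p+sq))$ exists for almost every $s$. Therefore

$$\frac{\Delta}{\|q\|^2}=Y+20\int\Theta(p+sq)\,d\mu(s),\qquad Y=\int X\big(p+sq,q/\|q\|\big)\,d\mu(s).$$

Jensen's inequality and Lemma 3.2 give $\mathbb Ee^{nY/4}\le1$. Hence $Y\le\ell$ with probability at least $1-e^{-n\ell/4}$.

By convexity, $\phi(s)+\phi(-s)\le2\Psi(p)+\Delta$ for $|s|\le1$, so $\int\phi\,d\mu\le\Psi(p)+\Delta/2$. Also $\|p+sq\|\ge\frac56\|p\|$. When $Y\le\ell$, it follows that

$$\Delta\le\ell\|q\|^2+30\frac{\|q\|^2}{\|p\|^2}\Big(\Psi(p)+\frac\Delta2\Big)\le\big(\ell+30\Theta(p)\big)\|q\|^2+\frac\Delta2,$$

which implies (9).

(2) Suppose $\|q\|>\|p\|/6$. Write $p\pm q=s_\pm p_\pm$ with $\|p_\pm\|=\|p\|$ and $s_\pm\ge0$. Then $\max\{1,s_\pm\}\le7\|q\|/\|p\|$.

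By Lemma 3.1, $\sqrt{2V}$ is 1-Lipschitz. Thus $\sqrt{2\Psi(p_\pm)}-\sqrt{2\Psi(p)}$ is a $(2\|p\|/\sqrt n)$-Lipschitz function of $G$. Its mean is zero, since $A^\top p_\pm$ and $A^\top p$ have the same law. A $\kappa$-Lipschitz function of $G$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2\kappa^2)}$ [5, Theorem 5.6]. Taking $t=\|p\|\sqrt\ell$, we find that with probability at least $1-2e^{-n\ell/8}$,

$$\Psi(p_\pm)\le2\Psi(p)+\ell\|p\|^2\quad\text{for both signs}.$$

Lemma 3.1 then gives $\Delta(p,q)\le\Psi(p+q)+\Psi(p-q)\le196(2\Theta(p)+\ell)\|q\|^2$. □

The points visited by the algorithm depend on $A$, so (9) is needed uniformly. We use a net, as in Milman's proof of Dvoretzky's theorem [13].

**Theorem 3.1** (Curvature estimate) *Let (A) and (C) hold. There is an absolute constant $c_0\ge1$ such that the following is true with probability at least $1-e^{-n}$. For every integer $N\ge4L$, all $T,w,\|p\|\in[1/N,N]$ and all $\|q\|\le N$,*

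$$\Delta(p,q)\le400\big(\Theta(p)+c_0\log N\big)\|q\|^2+\frac1N.\tag{10}$$

**Proof** Fix an integer $N\ge4$ and put $\ell=c_0\log N$. Let $\mathcal D_N\subset R^{2n+2}$ be the set of admissible $(p,q,T,w)$.

Suppose that $\|A\|^2\le N$. Let $T,w\in[1/N,N]$, $\|p\|\le2N$, $\xi=A^\top p$ and $z=Z(\xi)$. From $\varphi_{T,w}(\xi)\ge0$ we get

$$Tg(z)+\tfrac w2g(z)^2\le\tfrac12\|\xi\|^2\le2N^3.$$

The function $\varphi_{T,w}(A^\top p)$ is convex in $(p,T,w)$ and has the subgradient $(Az,-g(z),-\frac12g(z)^2)$. Hence, in this range, $\Psi$ is bounded by $3N^3$ and is $CN^4$-Lipschitz in $(p,T,w)$. It follows that the difference of the two sides of (9) is $Cc_0N^8$-Lipschitz on $\mathcal D_N$.

Choose a deterministic net of $\mathcal D_N$ with mesh $(Cc_0N^9)^{-1}$ and at most $(Cc_0N^{10})^{4n}$ points. If (9) holds on the net and $\|A\|^2\le N$, then (10) holds on $\mathcal D_N$. By Lemma 3.3, the probability that (9) fails at some point of the net is at most

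$$2(Cc_0N^{10})^{4n}N^{-c_0n/8}\le N^{-2n},$$

provided $c_0$ is a large enough absolute constant. Finally, $\sum_{N\ge4}N^{-2n}\le3^{-n}$. □

### 3.2 The complexity result

**Theorem 3.2** (Iteration complexity) *Let (A) and (C) hold, and fix $\varepsilon>0$. With probability at least $1-e^{-n}$, the following is true simultaneously for all $h$ satisfying (B) and all $u\in\operatorname{dom}g$. Algorithm 1 produces an iterate with $F(x_k)\le F(u)+\varepsilon$ for some*

$$k\le C\Big(1+\frac{\|u\|+\|Au\|}{\sqrt\varepsilon}\Big)\log\Big(2+\|A\|+\frac{\|u\|+\|\nabla h(0)\|}{\sqrt\varepsilon}\Big).\tag{11}$$

*The total number of trials up to that iterate obeys the same bound.*

**Proof** Replace $h$, $g$ and $\varepsilon$ by $h(\sqrt\varepsilon\,\cdot)/\varepsilon$, $g(\sqrt\varepsilon\,\cdot)/\varepsilon$ and $1$. This divides $x_k,y_k,z_k,p_k$ by $\sqrt\varepsilon$, multiplies $w_k$ by $\varepsilon$, and leaves the stepsizes unchanged. So we may assume $\varepsilon=1$. We work on the event of Theorem 3.1, which involves neither $h$ nor $u$. Put

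$$R=1+\|u\|+\|Au\|,\qquad M=2+L+R+\|\nabla h(0)\|,$$

$$N=\lceil M^9\rceil,\qquad\ell=c_0\log N.$$

Suppose that $F(x_k)>F(u)+1$ for all $1\le k\le K$. By Lemma 2.1, it suffices to show that $K\le CR\log M$.

*Step 1: a large gap forces a small $\Theta$.* Let $1\le k\le K$. Since $e_k>\frac12$, inequality (5) gives

$$T_k\big(\tfrac12+g(u)\big)+\varphi_k(A^\top p_k)\le R\|p_k\|.\tag{12}$$

Hence $p_k\ne0$ and $w_k\le R^2/(\frac12+g(u))^2$. Inserting this in (4), we obtain

$$T_k+\|z_k-u\|^2\le2R^2.\tag{13}$$

Let $\Theta_k$ be the value of $\Theta(p_k)$ for the parameters $(T_k,w_k)$. Squaring (12) gives $2T_k\varphi_k(A^\top p_k)\le R^2\|p_k\|^2$, and the definition of $w_k$ gives $T_k^2/w_k\le\|p_k\|^2$. Therefore

$$\Theta_k\le\frac{R^2}{2T_k}+\frac12\le\frac{2R^2}{T_k}.\tag{14}$$

*Step 2: the parameters are in the range of Theorem 3.1.* By (13), $\|z_k\|\le3R$ for $k\le K$. Every trial point $y$ of the first $K$ steps is a convex combination of these points, so $\|\nabla h(Ay)\|\le M^3$. With Lemma 2.1, (12) and (13), we get for $1\le k\le K$

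$$\frac1{4L}\le T_k\le2R^2,\qquad\frac{T_k}{2R}\le\|p_k\|\le M^3T_k,\qquad M^{-6}\le w_k\le4R^2.$$

Thus $T_k,w_k,\|p_k\|\in[1/N,N]$, and clearly $N\ge4L$.

Consider a trial of step $k+1\le K$ with stepsize $\lambda\le1$, and denote its data by $a,p,z,B$. Then $a\le1+\sqrt{T_k}$, so $\|p\|\le M^7$ and $\|Az\|\le L\|p\|\le M^8$. Likewise $\|Az_k\|\le M^8$. Hence $d=A(z-z_k)$ satisfies $\|2\lambda d\|\le N$.

*Step 3: long trials are accepted.* Let $1\le k<K$. We show that a trial of step $k+1$ is accepted whenever

$$\lambda\le\frac1{1600(\Theta_k+\ell)}.\tag{15}$$

By Lemma 2.1 we may assume $\lambda>1/(2L)$. Then $a/2\ge\lambda/2\ge1/N$. For any $q$, the definition of $\varphi_k$ gives

$$\begin{aligned}\varphi_k(A^\top(p_k+q))&\ge\varphi_k(A^\top p_k)+\langle q,Az\rangle-B,\\\varphi_k(A^\top(p_k-q))&\ge\varphi_k(A^\top p_k)-\langle q,Az_k\rangle.\end{aligned}$$

Adding these, we get $B\ge\langle q,d\rangle-\Delta(p_k,q)$. Take $q=2\lambda d$. By (10) and (15),

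$$B\ge2\lambda\|d\|^2-1600(\Theta_k+\ell)\lambda^2\|d\|^2-\frac1N\ge\lambda\|d\|^2-\frac a2.$$

By Lemma 2.1, this implies (3).

*Step 4: counting the iterations.* Define

$$\bar\lambda(T)=\frac1{1600(2R^2/T+\ell)}.$$

This function is increasing, and it satisfies $\bar\lambda(2T)\le2\bar\lambda(T)$ and $\bar\lambda(T)\le T/4$. By (14) and Step 3, $\lambda_{k+1}\ge\min\{2\lambda_k,\bar\lambda(T_k)/2\}$ for $1\le k<K$.

We prove by induction that $\lambda_{k+1}\ge\bar\lambda(T_k)/2$. If $T_k>2T_{k-1}$, which includes $k=1$, then $\lambda_k=a_k^2/T_k>T_k/4\ge\bar\lambda(T_k)$. Otherwise the induction hypothesis gives $\bar\lambda(T_k)\le2\bar\lambda(T_{k-1})\le4\lambda_k$. In both cases $2\lambda_k\ge\bar\lambda(T_k)/2$, as required.

Consequently, for $1\le k<K$,

$$\sqrt{T_{k+1}}-\sqrt{T_k}\ge\frac{a_{k+1}}{2\sqrt{T_{k+1}}}=\frac{\sqrt{\lambda_{k+1}}}2\ge c\min\Big\{\frac{\sqrt{T_k}}R,\frac1{\sqrt\ell}\Big\}.$$

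Since $1/(4L)\le T_1$ and $T_K\le2R^2$, the first term is the minimum for at most $CR\log(8LR^2)$ indices, and the second for at most $CR\sqrt\ell$ indices. Hence $K\le CR\log M$. □

**Remark 3.1** Since $\|Au\|\le\|A\|\|u\|$, the bound (11) exceeds the classical bound $1+\sqrt L\|u\|/\sqrt\varepsilon$ by at most a logarithmic factor. It is often far smaller. For a fixed $u$ we have $\mathbb E\|Au\|^2\le\|u\|^2$. For $h=\frac12\|\cdot-b\|^2$ and any minimizer $x^*$, the inequality $F(x^*)\le F(0)$ gives $\|Ax^*\|\le2\|b\|$, whatever $g$ is.

**Remark 3.2** Let $g=0$, $\Sigma=I$ and $m\ge9n$. With probability at least $1-e^{-n/2}$, all $n$ singular values of $A$ are at least one [7, Theorem II.13]. A minimizer $v^*$ of $h$ is then of the form $Au$ with $\|u\|\le\|v^*\|$. Any deterministic method needs $c\min\{n,\|v^*\|/\sqrt\varepsilon\}$ calls to a first-order oracle for $h$ in the worst case [14]. So in this oracle model, (11) is optimal up to the logarithm when $\|v^*\|/\sqrt\varepsilon\le n$.

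**Remark 3.3** If an upper bound for $M$ is known, backtracking is needed only in the first step. Indeed, $\Theta_k$ can be computed from $p_k$ and $z_k$, and we may define $\lambda_{k+1}$ by equality in (15), with that upper bound in place of $M$. By Step 3, this stepsize satisfies (3) until the target is reached. It is at least $\bar\lambda(T_k)$, so the count in Step 4 still applies.

## 4 FISTA for the $l_1$-regularized least squares problem

In this section $\Sigma=I$, $m\ge\max\{n,3\}$ and

$$F(x)=\tfrac12\|Ax-b\|^2+\sigma\|x\|_1,\qquad\sigma>0.\tag{16}$$

We write $A_j$ for the $j$th column of $A$, and $A_S$ for the submatrix with columns in $S$.

The point $x_k$ in (1) minimizes the $\lambda_k^{-1}$-strongly convex function $F(x)-\frac12\|A(x-y_k)\|^2+\frac1{2\lambda_k}\|x-y_k\|^2$. Hence, for every $v$,

$$\begin{aligned}F(x_k)\le F(v)&+\frac{\|v-y_k\|^2-\|v-x_k\|^2}{2\lambda_k}-\frac12\|A(v-y_k)\|^2\\&-\frac{\|x_k-y_k\|^2-\lambda_k\|A(x_k-y_k)\|^2}{2\lambda_k}.\end{aligned}\tag{17}$$

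### 4.1 FISTA with the non-monotone stepsize

The following algorithm is the method of [19], with (2) for $\mu_0=\frac12$ as the acceptance test.

---

**Algorithm 2** FISTA with non-monotone backtracking

**Step 0.** Set $x_0=x_{-1}=0$, $t_0=0$ and $\lambda_0=\frac12$.

**Step k.** For $\lambda_k=2\lambda_{k-1},\lambda_{k-1},\lambda_{k-1}/2,\dots$, set

$$t_k=\frac{1+\sqrt{1+4(\lambda_{k-1}/\lambda_k)t_{k-1}^2}}2,\qquad\gamma_k=\frac{t_{k-1}-1}{t_k},$$

and compute $y_k,x_k$ by (1). Accept the first trial with $\lambda_k\|A(x_k-y_k)\|^2\le\frac12\|x_k-y_k\|^2$.

---

As in Lemma 2.1, $\lambda_k\ge1/(4L)$. Apply (17) with $v=(1-1/t_k)x_{k-1}+u/t_k$, and use $\lambda_kt_k(t_k-1)=\lambda_{k-1}t_{k-1}^2$. This shows that

$$\lambda_kt_k^2\big(F(x_k)-F(u)\big)+\tfrac12\|t_kx_k-(t_k-1)x_{k-1}-u\|^2$$

is nonincreasing in $k\ge0$. Since $\sqrt{\lambda_k}\,t_k\ge\sqrt{\lambda_{k-1}}\,t_{k-1}+\frac12\sqrt{\lambda_k}$, we recover the estimate of [19]:

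$$F(x_k)-F(u)\le\frac{2\|u\|^2}{\big(\sum_{i=1}^k\sqrt{\lambda_i}\big)^2}\qquad\text{for all }u.\tag{18}$$

It remains to show that few stepsizes are small. Put $\eta=1/(50\log m)$, and let $\mathcal N(r,\theta)$ be the number of indices $j$ with $|\langle A_j,r\rangle|>\theta$.

**Lemma 4.1** *With probability at least $1-e^{-n}$, both of the following hold.*

(a) *$\|A_S\|^2\le C(1+|S|\log m/n)$ for every index set $S$.*

(b) *$\mathcal N(r,(1-\eta)\theta)\le8\mathcal N(r,(1+\eta)\theta)+Cn\log m$ for all $r\in R^n$ and $\theta>0$.*

**Proof** (a) For $|S|=s$, we have $\sqrt n\|A_S\|\le\sqrt n+\sqrt s+t$ with probability at least $1-e^{-t^2/2}$ [7, Theorem II.13]. Take $t^2=2n+4s\log m$. The total failure probability is at most $e^{-n}\sum_{s\ge1}m^{-s}\le e^{-n}/2$.

(b) Let $P$ be the law of a column and $P_m$ the empirical measure of the $m$ columns. Half-spaces of $R^n$ have Vapnik–Chervonenkis dimension $n+1$. The relative deviation inequalities [4, Theorem 5.1] state that, with probability at least $1-e^{-n}/2$, every half-space $W$ satisfies

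$$P(W)-P_m(W)\le\sqrt{\beta P(W)},\qquad P_m(W)-P(W)\le\sqrt{\beta P_m(W)},$$

where $\beta=Cn\log m/m$. Hence $P(W)\le2P_m(W)+\beta$ and $P_m(W)\le2P(W)+\beta$.

Let $Q(s)$ be the probability that a standard normal variable exceeds $s$ in modulus. For $s\ge0$ we have $Q(s)\le e^{-s^2/2}$ and $-(\log Q)'(s)\le s+1$. Using the first bound when $s>2\sqrt{\log m}$ and the second otherwise, we get

$$Q((1-\eta)s)\le2Q((1+\eta)s)+1/m.$$

For $r\ne0$, the set $\{a:|\langle a,r\rangle|>\theta\}$ is a disjoint union of two half-spaces and has probability $Q(\theta\sqrt n/\|r\|)$. Combining these inequalities proves (b). The case $r=0$ is trivial. □

**Theorem 4.1** *Let $\Sigma=I$ and $m\ge\max\{n,3\}$. With probability at least $1-e^{-n}$, the following is true for all $b\in R^n$ and $\sigma>0$. In the entire run of Algorithm 2 on (16), at most*

$$k_0=\frac{C\|b\|^2\log^4m}{n\sigma^2}$$

*stepsizes are smaller than $c/\log^2m$. Consequently,*

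$$F(x_k)-F(u)\le\frac{C\|u\|^2\log^2m}{(k-k_0)^2}\qquad\text{for all }u\in R^m\text{ and }k>k_0.$$

**Proof** We work on the event of Lemma 4.1. Put $D_{-1}=D_0=0$ and

$$D_k=\frac{\|x_k-y_k\|^2}{4\lambda_k}+\frac12\|A(y_k-x_{k-1})\|^2\qquad(k\ge1).$$

We have $y_1=x_0$, and $\gamma_k^2/\lambda_k\le1/\lambda_{k-1}$ for $k\ge2$. So by (17) with $v=x_{k-1}$, step $k$ decreases the energy $F(x_k)+\|x_k-x_{k-1}\|^2/(2\lambda_k)$ by at least $D_k$. Hence

$$\sum_kD_k\le\tfrac12\|b\|^2.\tag{19}$$

Next we bound the supports. Let $r_k=b-Ay_k$ and $s_k=(y_k-x_k)/\lambda_k$. By optimality, every coordinate of $A^\top r_k+s_k$ has modulus at most $\sigma$, with equality on the support of $x_k$. At most $\kappa_k=4D_k/(\lambda_k\eta^2\sigma^2)$ coordinates of $s_k$ have modulus $\eta\sigma$ or more. Therefore $\mathcal N(r_k,(1+\eta)\sigma)\le\kappa_k$, and Lemma 4.1(b) gives

$$|\operatorname{supp}x_k|\le\mathcal N(r_k,(1-\eta)\sigma)+\kappa_k\le C(n\log m+\kappa_k).\tag{20}$$

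Suppose that the trial $2\lambda_k$ was rejected in step $k$, and denote its data by $t',y',x'$ and $r'=b-Ay'$. Suppose also that

$$D:=D_{k-2}+D_{k-1}+D_k\le\delta n\sigma^2/\log^3m,\tag{21}$$

where $\delta$ is a small absolute constant.

We have $y'-y_k=(t_k/t'-1)(y_k-x_{k-1})$ and $1\le t_k/t'\le\sqrt2$. Thus $\|r'-r_k\|^2\le2D$. If $n$ coordinates of $A^\top(r'-r_k)$ exceeded $\eta\sigma$ in modulus, Lemma 4.1(a) would give $n\eta^2\sigma^2\le CD\log m$. This contradicts (21) for small $\delta$. Hence

$$\mathcal N(r',\sigma)\le\mathcal N(r_k,(1-\eta)\sigma)+n.$$

Let $S$ be the support of $x'-y'$. An index $j\in S$ lies in the support of $x_{k-1}$ or $x_{k-2}$, or satisfies $|\langle A_j,r'\rangle|>\sigma$. Since a stepsize is at most twice the previous one, (20) yields

$$|S|\le C\Big(n\log m+\frac{D\log^2m}{\lambda_k\sigma^2}\Big).$$

The rejection, Lemma 4.1(a) and (21) now imply

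$$\tfrac12<2\lambda_k\|A_S\|^2\le C(\lambda_k\log^2m+\delta).$$

For small $\delta$, this forces $\lambda_k>\lambda_*:=c/\log^2m$, where we take $c<\frac12$.

Call step $k$ short if $\lambda_k\le\lambda_*$. We have shown that (21) fails at every short step with a rejection. By (19), there are at most $C\|b\|^2\log^3m/(n\sigma^2)$ such steps. Every other short step doubles the previous stepsize. Since $\lambda_0>\lambda_*$, it belongs to a run of doublings that follows a short step with a rejection. Such a run contains at most $C\log m$ short steps, because $\lambda_k\ge1/(4L)$ and $L\le Cm\log m$. This proves the bound $k_0$, and the rate follows from (18). □

### 4.2 FISTA with stepsizes of bounded growth

We now consider all schemes (1) with $x_0=x_{-1}=0$ that satisfy

$$\lambda_k\|A(x_k-y_k)\|^2\le\|x_k-y_k\|^2\ \ (k\ge1),\qquad\gamma_k^2\le\rho_k\ \ (k\ge2),\qquad\prod_{k\ge2}\rho_k\le\Gamma,\tag{22}$$

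where $\rho_k=\max\{1,\lambda_k/\lambda_{k-1}\}$. The parameters may be chosen with full knowledge of the problem.

The first condition is the descent test of [3]. The second allows any $\gamma_k\in[0,1]$, and hence any restart rule. It also allows the momentum of Algorithm 2. The third limits the total growth of the stepsize. The constant stepsize $1/\|A\|^2$ and monotone backtracking have $\Gamma=1$.

**Theorem 4.2** *Let $\Sigma=I$, $m\ge3$ and $10^4\log m\le n\le m$. In (16), take $b=A_1/\|A_1\|$ and $\sigma=n^{-1/2}$. Put $\varepsilon=1/(24\sqrt{\log m})$ and $F^*=\min F$. With probability at least $1-3/m$, both of the following hold.*

(a) *Every scheme satisfying (22) needs $k\ge\frac1{30}\sqrt{m/(\Gamma n)}$ iterations to reach $F(x_k)\le F^*+\varepsilon$.*

(b) *Algorithm 2 reaches this accuracy within $C\log^4m$ iterations. Algorithm 1, run with tolerance $\varepsilon/2$, reaches it within $C\log^{5/4}m$ iterations.*

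**Proof** The variables $\chi_j=\sqrt n\langle A_j,b\rangle$, $j\ge2$, are independent and standard normal. By the Gaussian tail bound and Chernoff's inequality, with probability at least $1-2/m$,

$$\tfrac12\le\|A_1\|\le2,\qquad\max_{j\ge2}|\chi_j|\le2\sqrt{\log m},\qquad\#\{j\ge2:|\chi_j|>2\}\ge m/50.$$

Here we used $Q(2)>0.045$. Let $u=(1/\|A_1\|,0,\dots,0)$. Then $Au=b$, $\|u\|\le2$, and $0\le F^*\le F(u)\le2/\sqrt n\le\varepsilon/2$. Part (b) follows from Theorems 3.2 and 4.1, applied with this $u$, and from Lemma 4.1(a). Their exceptional events have total probability at most $2e^{-n}\le1/m$.

For (a), suppose that $F(x)\le F^*+\varepsilon$. Then $F(x)\le1/(16\sqrt{\log m})$, so $\|Ax-b\|\le\frac38$ and $\|x\|_1\le\sqrt n/(16\sqrt{\log m})$. It follows that

$$\tfrac58\le\langle b,Ax\rangle\le2\|x\|+2\sqrt{(\log m)/n}\,\|x\|_1\le2\|x\|+\tfrac18.$$

Thus every $\varepsilon$-solution has norm at least $\frac14$.

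The first iterate is $x_1=\lambda_1d$, where $d$ is obtained by soft-thresholding $A^\top b$ at level $\sigma$. We have $\|Ad\|\ge\langle A^\top b,d\rangle\ge\|d\|^2\ge m/(50n)$. The descent test therefore forces

$$\lambda_1\le\|d\|^2/\|Ad\|^2\le50n/m.$$

Let $W_k=\lambda_kF(x_k)+\frac12\|x_k-x_{k-1}\|^2$. Applying (17) with $v=x_{k-1}$ and using (22), we get $W_1\le\lambda_1/2$ and $W_k\le\rho_kW_{k-1}$ for $k\ge2$. Hence $\|x_k-x_{k-1}\|^2\le\Gamma\lambda_1$, and $\|x_k\|\le k\sqrt{50\Gamma n/m}$. The right side is below $\frac14$ when $k<\frac1{30}\sqrt{m/(\Gamma n)}$. □

**Remark 4.1** A rule with $\lambda_{k+1}\le(1+E_k)\lambda_k$ has $\Gamma\le\exp(\sum E_k)$. Under (22), a number of iterations polylogarithmic in $m$ therefore requires $\sum E_k\ge\log(m/n)-O(\log\log m)$. No fixed convergent series has this property for all $m$ and $n$. The method of [10] keeps a step even after a failed test, so Theorem 4.2 covers it only on runs in which the descent test holds.

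## 5 Conclusion

For Gaussian data, non-monotone stepsizes change the order of the complexity of accelerated proximal methods. Under (A)–(C), Algorithm 1 replaces the classical factor $\|A\|\|x^*\|$ by $\|x^*\|+\|Ax^*\|$, up to one logarithm and with high probability. For $l_1$-regularized least squares with a standard Gaussian matrix, non-monotone backtracking can reduce the number of FISTA iterations from at least order $\sqrt{m/n}$ to a power of $\log m$.

The theorem for general $g$ concerns dual averaging, whose points $z_k$ depend on only $n+2$ parameters. We do not know whether it holds for the scheme (1). The proofs rely on the Gaussian law, and the absolute constants are too large to predict iteration counts at moderate sizes. Other random matrices, and linear rates under an error bound condition, remain to be studied.
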